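# How Noiseless Can Variable Selection Be? Sharp Limits for Nonconvex Penalised Regression and Post-Selection Least Squares

Claude

*Autonomous unpublished manuscript*

The study of nonconvex penalised regression cited here as NPR shows that the sets selected by sparse local minima are asymptotically *noiseless*: to first order, they ignore the errors. It excludes the boundary configurations at which a variable is about to enter or leave the model. We ask how little a selected set can depend on the errors when no configuration is excluded.

For $s$ signals among $p$ covariates and Gaussian errors, the least possible mutual information is of order $s/\log p$. No rate-optimal selector does better, on any design satisfying a sparse Riesz condition. The LASSO, and SCAD or MCP under sparse convexity, attain this order after a small bounded perturbation. In particular, there is a rate-optimal selector whose model can be treated as fixed in advance, uniformly over signals, if and only if $s=o(\log p)$.

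Part 1 states these results, with exact constants for orthogonal designs and extensions to heavy tails and multiple local minima. Part 2 contains the proofs.

## 1 Results

### 1.1 Setting and measures of noise

Let $Y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix and $C=X^\top X/n$ has unit diagonal. Put $W=X^\top\epsilon/n$. We write $\|\cdot\|$ for the Euclidean norm and $v_A$ for the restriction of $v$ to $A$, padded with zeros where needed. We assume the sparse Riesz condition of Zhang and Huang (2008):

**(D)** Every principal submatrix of $C$ of order at most $3m$ has its eigenvalues in $[c_*,c^*]$, where $c_*>0$.

The errors satisfy one of three tail conditions, each with its own noise level $\sigma_n$.

- **(T1)** $\epsilon\sim N(0,\sigma^2I)$, and $\sigma_n=\sigma n^{-1/2}$.
- **(T2)** The $\epsilon_i$ are centred and uncorrelated with variances at most $\sigma^2$, and $\sigma_n=\sigma n^{-1/2}$.
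- **(T3)** The $\epsilon_i$ are centred and independent with $\mathbb P(|\epsilon_i|>t)\le(\sigma/t)^\gamma$ for some $\gamma\in(1,2)$, and $\sigma_n=\sigma n^{1/\gamma-1}$.

Let $\Pi_A$ be the projection onto the span of the columns in $A$. The ordinary least squares (OLS) estimator $\hat b(A)$ and the vector of adjusted effects $\theta(A)$ are supported on $A$ and satisfy $X\hat b(A)=\Pi_AY$ and $X\theta(A)=\Pi_AX\beta$. Thus $X\{\hat b(A)-\theta(A)\}=\Pi_A\epsilon$.

A *selector* is any set $\hat A\subseteq\{1,\dots,p\}$ computed from the data and independent randomisation. With $\epsilon'$ an independent copy of $\epsilon$, define its *information*, squared *selection bias* and *distortion* by
$$\mathcal I=\mathrm{MI}(\epsilon;\hat A),\qquad \mathcal B=\sigma^{-2}\,\mathbb E\big\|\mathbb E(\Pi_{\hat A}\epsilon\mid\hat A)\big\|^2,\qquad \Delta=d_{TV}\big\{(\hat A,\Pi_{\hat A}\epsilon),(\hat A,\Pi_{\hat A}\epsilon')\big\}.$$
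Here MI is mutual information and $d_{TV}$ is the total variation distance between laws. So $\Delta$ is the largest mistake in the probability of an event concerning the OLS error that comes from treating $\hat A$ as fixed. Under (T1),
$$\mathcal B\le\sigma^{-2}\,\mathbb E\|\mathbb E(\epsilon\mid\hat A)\|^2\le2\mathcal I,\qquad \Delta^2\le\mathcal I/2. \tag{1.1}$$
The bias bound, used in this context by Russo and Zou (2016), holds because a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2\sigma^2)$ with respect to $N(0,\sigma^2I)$. The bound on $\Delta$ is Pinsker's inequality.

### 1.2 The least possible noise

Let $\mathcal S(H)$ be the class of selectors such that, for every $\beta$ with at most $s$ nonzero entries,
$$\mathbb P\big(|\hat A|\le Hs,\ \ \|\beta_{\hat A^c}\|^2\le Hs\sigma_n^2\log p\big)\ge1/2.$$
This is a weak form of the usual guarantee for a rate-optimal method. Suprema and infima over $\beta$ below range over these $s$-sparse vectors.

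**Theorem 1.** *Assume (T1) and (D). There are $H_0$ and $K_0$, depending only on $(c_*,c^*)$, with the following property. If $H\ge H_0$, $m\ge K_0s$, $1\le s\le p^{1/3}$ and $p\ge p_0$, then*
$$\inf_{\mathcal S(H)}\sup_\beta\mathcal I\ \asymp\ \inf_{\mathcal S(H)}\sup_\beta\mathcal B\ \asymp\ \frac{s}{\log p},\qquad\quad \inf_{\mathcal S(H)}\sup_\beta\Delta\ \asymp\ \min\Big\{1,\sqrt{\frac s{\log p}}\Big\}.$$
*The number $p_0$ and the implied constants depend only on $(H,c_*,c^*)$.*

For orthogonal designs we can give the exact trade-off between noise and detection power.

**Theorem 2.** *Assume (T1), $C=I$, $p\to\infty$ and $\log s=o(\log p)$, and fix $r>1$. Every sequence of selectors with*
$$\inf_\beta\mathbb P\Big(\{j:|\beta_j|\ge r\sigma_n\sqrt{2\log p}\}\subseteq\hat A\subseteq\operatorname{supp}\beta\Big)\to1 \tag{1.2}$$
*satisfies*
$$\sup_\beta\mathcal I\ge\frac{\pi^2+o(1)}{4(r-1)^2}\,\frac s{\log p},\qquad\quad \sup_\beta\mathcal B\ge\frac{2+o(1)}{(r-1)^2}\,\frac s{\log p}.$$
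*Each bound is attained by some sequence satisfying (1.2).*

**Remark 1.** When $C=I$, the ordinary LASSO and SCAD select $\{j:|\beta_j+W_j|>\lambda\}$. If $s$ coefficients equal $\lambda$ and $\lambda/\sigma_n\to\infty$, then $\mathcal I\ge\{\log2-o(1)\}s$, $\mathcal B\ge\{1/\pi-o(1)\}s$ and $\Delta\ge1/4-o(1)$. So NPR cannot dispense with its exclusion of boundary cases. Theorem 1 shows that a different selector can lower the order $s$ by a factor $\log p$, and by no more.

**Remark 2.** The impossibility results of Leeb and Pötscher (2006) concern estimators centred at the true coefficient, whereas we centre at $\theta(\hat A)$, following Berk et al. (2013). The preprint RFS (2026) shows that size and power requirements force near-ties, which limit the agreement of selections across samples. Near-ties alone do not force dependence on the errors, since they can be broken at random. Our bound on $\Delta$ is closest in spirit to the isoperimetric lower bounds for replicable algorithms of Hopkins et al. (2024). Those constrain the stability of the whole output. Ours must find the dependence within $\Pi_{\hat A}\epsilon$, and holds for each correlated design separately.

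### 1.3 Nonconvex penalised regression under general tail conditions

Let the penalty $q$ be continuously differentiable on $[0,\infty)$, with
$$q(0)=0,\qquad(\lambda-t/a)_+\le q'(t)\le\lambda$$
for some $a>0$. This covers the LASSO, SCAD and MCP. Our $\lambda$ corresponds to $\lambda/(2n)$ in NPR. Fix $\delta\in(0,1/3)$ and set $\nu=\min(1,ac_*)$ and $\tau=\delta\nu\lambda$.

Independently of the data, draw $\omega_1/\tau,\dots,\omega_p/\tau$ independently from the density $f(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Define
$$F(b)=\frac1{2n}\|Y-Xb\|^2+\sum_jq(|b_j|)-\omega^\top b. \tag{1.3}$$
Call a local minimum *sparse* if it has at most $m$ nonzero entries. Let $\hat A$ be the support of one of them, or $\emptyset$ if there is none. The choice may be made by any measurable rule that sees only the set of sparse local minima, their values $F(b)-F(0)$ and independent randomisation. Let $A^\circ$ be the result of an independent run on the noiseless response $X\beta$.

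Our only condition on the signal allows weak sparsity.

**(S)** There is a set $S$ with $|S|\le s$ and $\|C\beta_{S^c}\|_\infty\le\tau$.

It holds whenever $\|\beta_{S^c}\|_1\le\tau$, and it leaves $\beta_S$ unrestricted. Some statements also use the sparse convexity condition of Zhang (2010).

**(C)** The function $q'(t)+c_0t$ is nondecreasing for some $c_0<c_*$.

Under (C) we may take $a=1/c_*$, so that $\nu=1$. Finally, let
$$\mathcal E=\{\|W\|_\infty\le(1-3\delta)\nu\lambda\},\qquad\zeta=\mathbb P(\mathcal E^c).$$

**Theorem 3.** *Assume (D), (S) and one of (T1)–(T3). There is a constant $K$, depending only on $(\delta,a,c_*,c^*,\gamma)$, such that the following hold if $m\ge Ks$.*

*(i) On $\mathcal E$, a sparse local minimum exists. Each one, $b$, has at most $Ks$ nonzero entries and satisfies $\|b-\beta_S\|\le K\sqrt s\,\lambda$.*

*(ii) Under (C),*
$$d_{TV}\{(\hat A,\epsilon),(A^\circ,\epsilon)\}\le K\sqrt s\,\sigma_n/\lambda+\zeta. \tag{1.4}$$
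*If (T1) also holds, there is a random set $\bar A$, equal to $\hat A$ on $\mathcal E$, with*
$$\mathrm{MI}(\epsilon;\bar A)\le Ks\,\sigma_n^2/\lambda^2. \tag{1.5}$$

*(iii) Without (C), suppose that $m\ge s_*:=\exp\{K\log^2(es)\}$. Then (1.4) holds with $s_*$ in place of $s$. Under (T1), (1.5) holds with $s\log^{10}(es)$ in place of $s$.*

**Remark 3.** Under (T1), take $\nu\lambda=(1+\eta)\sigma_n\sqrt{2\log p}$ for any $\eta>0$. For small enough $\delta$, we have $\zeta\le p^{-c}$ with $c>0$. Under (T2), Chebyshev's inequality gives $\zeta=O(p\sigma_n^2/\lambda^2)$. Under (T3), truncation followed by Chebyshev's inequality gives $\zeta=O\{p(\sigma_n/\lambda)^\gamma\}$, which vanishes under the dimension condition of NPR.

### 1.4 Post-selection OLS and adjusted effects

**Corollary 1.** *In the setting of Theorem 3, suppose that $\zeta\to0$ and that one of the following holds:*

*(a) (C) holds and $s\sigma_n^2/\lambda^2\to0$;*

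*(b) (T1) holds, $m\ge s_*$ and $s\log^{10}(es)\,\sigma_n^2/\lambda^2\to0$;*

*(c) $s$ is bounded, $m\ge s_*$ and $\sigma_n/\lambda\to0$.*

*Then $d_{TV}\{(\hat A,\epsilon),(\hat A,\epsilon')\}\to0$ uniformly over all $\beta$ satisfying (S). In particular, if regions $R_A(Y)$ cover $\theta(A)$ with probability at least $1-\alpha$ for each fixed $A$ with $|A|\le m$, then uniformly*
$$\mathbb P\{\theta(\hat A)\in R_{\hat A}(Y)\}\ge1-\alpha-o(1).$$

**Remark 4.** Case (c) extends noiselessness, for the perturbed objective, to the boundary cases left out by NPR. For the LASSO, the closest result is that of Zhao, Witten and Shojaie (2021), who justify uncorrected intervals by showing that $\hat A$ is asymptotically deterministic. They assume sub-Gaussian errors, $\lambda\gg\sigma_n\sqrt{\log p}$, restrictions on signal strength and a margin in the optimality conditions. Case (a) needs none of these, and by Theorem 1 its sparsity condition is necessary when $\lambda\asymp\sigma_n\sqrt{\log p}$ under (T1).

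**Remark 5.** Linear perturbations as in (1.3) come from Chaudhuri et al. (2011) and Tian and Taylor (2018). Splitting and thinning methods (Rasines and Young, 2023; Perry et al., 2026) divide the sample information between selection and inference. Zrnic and Jordan (2023) recover classical intervals as a stability parameter $\eta$ tends to zero. Their rule for selecting a single variable adds noise of scale $\sigma_n\sqrt{\log p}/\eta$, which then dominates the detection threshold.

When $s=o(\log p)$, Corollary 1 avoids this trade-off. The intervals are the classical full-sample ones. For $C=I$ under (C), the selected set lies between those obtained by thresholding at $(1\pm\delta)\lambda$, and both thresholds can be arbitrarily close in ratio to $\sigma_n\sqrt{2\log p}$. Bounded noise is what makes this possible. We borrow that idea, and the shape of $f$, from work on privacy by Dagan and Kur (2022).

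### 1.5 Concluding remarks

Every rate-optimal selector must raise the inclusion probability of a variable as its coefficient crosses a window of width $O(\sigma_n\sqrt{\log p})$. Even the smoothest transition costs information of order $1/\log p$ per signal. The perturbed objective pays this cost for only $O(s)$ variables.

Our lower bounds are for Gaussian errors. They show that some fixed-model probability statement fails unless $s=o(\log p)$, but not that every individual $t$-interval fails. The upper bounds take $\lambda$ as fixed in advance. We do not know the best dependence on $s$ in Theorem 3(iii).

## 2 Proofs

The positive constants $c$ and $K$ may change from line to line, and $0/0=0$. We use two classical facts about $Z\sim N(0,v^2I)$ (Gross, 1975). The first is the logarithmic Sobolev inequality: for bounded Lipschitz $g\ge0$,
$$\operatorname{Ent}(g):=\mathbb Eg\log g-\mathbb Eg\log\mathbb Eg\le\tfrac12v^2\,\mathbb E\big(\|\nabla g\|^2/g\big). \tag{2.1}$$
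The second is a form of Nelson's hypercontractive inequality. If the $(Z_i,Z_i')$ are independent Gaussian pairs with $N(0,v^2)$ marginals and correlations in $[0,\rho]$, then for every Borel set $G$,
$$\mathbb P(Z\in G,\,Z'\in G)\le\mathbb P(Z\in G)^{2/(1+\rho)}. \tag{2.2}$$
Unequal correlations reduce to equal ones, because the Hermite expansion of the left side is increasing in each correlation.

### 2.1 Proof of the lower bounds in Theorem 1

We express $\mathcal B$ and $\Delta$ through the selection probabilities. We then find a prior under which a fixed fraction of their mass lies on exponentially small sets, and apply (2.1) and (2.2).

Here and in Section 2.2, rescale so that $Y=\sum_j\beta_jx_j+\epsilon$ with unit vectors $x_j$ and $\epsilon\sim N(0,I)$. Coefficients are then measured in units of $\sigma_n$.

Fix a selector in $\mathcal S(H)$ and put $g_A(\beta)=\mathbb P_\beta(\hat A=A)$. Let $S\supseteq\operatorname{supp}\beta$ have at most $s$ elements, and write $J=A\cap S$. Differentiating the Gaussian density gives
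$$\partial_jg_A=g_A\,x_j^\top\mathbb E(\epsilon\mid\hat A=A).$$
By (D), $\sum_{j\in J}(x_j^\top y)^2\le c^*\|\Pi_Ay\|^2$ for every $y$. Hence
$$\mathcal B\ge\frac1{c^*}\sum_A\sum_{j\in J}\frac{(\partial_jg_A)^2}{g_A}. \tag{2.3}$$

Put $\chi_A=\mathbb P_\beta(\hat A=A\mid\Pi_JY)$. By Jensen's inequality,
$$2\Delta=\sum_A\mathbb E\big|\mathbb P(\hat A=A\mid\Pi_A\epsilon)-g_A\big|\ge\sum_A\mathbb E|\chi_A-g_A|. \tag{2.4}$$
The vector $(I-\Pi_J)Y$ is independent of $\Pi_JY$, and its law does not involve $\beta_J$. So $\chi_A$ is a function of $(\Pi_JY,\beta_{S\setminus J})$ alone.

**Lemma 1.** *There are $\kappa>0$ and $s_0$, depending only on $H$, such that the following holds for $s_0\le s\le p^{1/3}$ and large $p$. For some $S$ of size $s$ and some sets $D_A\subseteq\mathbb R^J$, the prior $\beta_S\sim N(0,v^2I)$ with $v^2=64H\log p$ satisfies*
$$\mathbb P(\beta_J\in D_A)\le e^{-\kappa s/16}\ \text{ for all }A,\qquad\sum_A\mathbb E\big[g_A(\beta)\mathbf 1\{\beta_J\in D_A\}\big]\ge\tfrac14.$$

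*Proof.* Take $s$ disjoint blocks of $d=\lfloor p/s\rfloor$ indices. Choose $j_k$ uniformly from block $k$, let $S=\{j_1,\dots,j_s\}$, and draw $\beta_S$ from the prior. Call a coefficient *small* if $\beta_j^2\le(\log p)/6$. This has a probability $\kappa$ that depends only on $H$.

Condition on the other blocks and on a small value $t$ for the coefficient in block $k$. Let $\mathbb P_0$ be the law with that coefficient set to zero. Wherever it is placed, the likelihood ratio has second moment $e^{t^2}\le p^{1/6}$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb P(j_k\in\hat A,\,|\hat A|\le Hs)\le\frac1d\sum_{j\in\text{block }k}\big\{p^{1/6}\,\mathbb P_0(j\in\hat A,\,|\hat A|\le Hs)\big\}^{1/2}\le\Big(\frac{p^{1/6}Hs}d\Big)^{1/2}\le\frac{\sqrt{2H}}{p^{1/12}}.$$
By Markov's inequality, for large $p$, the probability that $|\hat A|\le Hs$ and $\hat A\cap S$ contains more than $\kappa s/4$ small coefficients is at most $1/8$.

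Since $\mathbb P(|\beta_{j_k}|\le v/4)<1/5$, for large $s$ there is probability at least $7/8$ that at most $s/4$ coefficients in $S$ have modulus at most $v/4$. On this event, $|S\setminus\hat A|>s/2$ would imply $\|\beta_{\hat A^c}\|^2>sv^2/64=Hs\log p$.

By the definition of $\mathcal S(H)$, it follows that with probability at least $1/4$ the set $\hat A\cap S$ has at least $s/2$ elements, of which at most $\kappa s/4$ are small. Fix an $S$ for which this holds conditionally.

If $|J|\ge s/2$, let $D_A$ be the set of $\beta_J$ with at most $\kappa s/4$ small entries. Otherwise let $D_A=\emptyset$. Chernoff's bound for the lower binomial tail gives $\mathbb P(\beta_J\in D_A)\le e^{-\kappa s/16}$. ∎

We may enlarge $s_0$ below, depending on $(H,c_*,c^*)$. Write $\Delta^*=\sup_\beta\Delta$.

*Bias and information for $s\ge s_0$.* Fix $\beta_{S\setminus J}$ and regard $g_A$ as a function of $\beta_J$. The function $U=(\kappa s/16)\mathbf 1_{D_A}$ has $\mathbb Ee^U\le2$. The variational formula for entropy therefore gives
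$$\operatorname{Ent}(g_A)\ge\mathbb E(g_AU)-(\log2)\,\mathbb Eg_A.$$
Apply (2.1), average over $\beta_{S\setminus J}$, sum over $A$ and use (2.3). This yields
$$\sup_\beta\mathcal B\ge\frac2{c^*v^2}\Big(\frac{\kappa s}{64}-\log2\Big)\ge\frac{cs}{\log p}.$$
The bound on $\mathcal I$ follows from (1.1).

*Distortion for $s\ge s_0$.* For each $A$, obtain $\beta'$ from $\beta$ by redrawing $\beta_J$ from its posterior given $(\Pi_JY,\beta_{S\setminus J})$. The pairs $(\chi_A,\beta)$ and $(\chi_A,\beta')$ have the same law, so (2.4) gives
$$\sum_A\mathbb E|g_A(\beta)-g_A(\beta')|\le4\Delta^*.$$

Work in an eigenbasis of $C_{JJ}$, with eigenvalues $c_i$. The coordinates of $(\beta_J,\beta_J')$ form independent Gaussian pairs with correlations
$$\cos\varphi_i=\frac{c_iv^2}{1+c_iv^2}.$$
By (D), all the angles lie in a fixed interval $[\varphi_-,\varphi_+]$ with $\varphi_\pm\asymp1/v$.

We amplify these angles by the rotation argument of Kindler and O'Donnell (2012). Let $\tilde\beta_J$ be an independent copy of $\beta_J$. Define $\beta^{(l)}$ by keeping $\beta_{S\setminus J}$ and replacing the $i$th eigencoordinate of $\beta_J$ with $\beta_i\cos(l\varphi_i)+\tilde\beta_i\sin(l\varphi_i)$. Each pair $(\beta^{(l)},\beta^{(l+1)})$ has the law of $(\beta,\beta')$, so
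$$\sum_A\mathbb E|g_A(\beta)-g_A(\beta^{(k)})|\le4k\Delta^*. \tag{2.5}$$
Take $k=\lceil1/(\varphi_-\sqrt s)\rceil$. For large $s_0$ and $p$, we have $s^{-1/2}\le k\varphi_i\le\pi/2$. Hence (2.2) applies with exponent $2/(1+\cos s^{-1/2})\ge1+1/(4s)$.

Let $\Gamma$ be the law of $\beta_J$, and put $z=e^{-\kappa s/32}$ and $c_1=1-e^{-\kappa/128}$. Every Borel set $G$ satisfies
$$\mathbb P(\beta_J\in G,\ \beta_J^{(k)}\notin G)\ge c_1\{\Gamma(G\cap D_A)-z\Gamma(G)\}.$$
If $\Gamma(G)\le z$, this holds because (2.2) bounds the left side below by $c_1\Gamma(G)$. Otherwise the right side is negative, since $\Gamma(D_A)\le z^2$.

Apply this to the level sets $\{\beta_J:g_A(\beta)>t\}$, integrate over $t$ and $\beta_{S\setminus J}$, and sum over $A$. Lemma 1 and (2.5) give $4k\Delta^*\ge c_1(1/4-z)\ge c_1/8$. Since $k\le1+K\sqrt{(\log p)/s}$, this is the required bound.

*The case $s<s_0$.* For large $p$, some $j$ has $\mathbb P(j\in\hat A,|\hat A|\le Hs)\le Hs/p\le1/4$ at $\beta=0$. Let $\psi(t)$ be this probability when $\beta_j=t$ and all other coefficients vanish. Then $\psi(t)\ge1/2$ for $t^2>Hs\log p$. So $\psi(t+1)-\psi(t)\ge c/\sqrt{\log p}$ for some $t$.

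With $S=\{j\}$, (2.3) and the Cauchy–Schwarz inequality give $\sup_\beta\mathcal B\ge\sup_t\psi'(t)^2/c^*\ge c/\log p$. The bound on $\mathcal I$ again follows from (1.1).

By (2.4), a single function $\chi$ satisfies $\int|\chi(y)-\psi(t)|\phi(y-t)\,dy\le2\Delta^*$ for all $t$, where $\phi$ is the standard normal density. Hence
$$|\psi(t+1)-\psi(t)|\int\min\{\phi(y),\phi(y-1)\}\,dy\le4\Delta^*,$$
and $\Delta^*\ge c/\sqrt{\log p}$. ∎

### 2.2 Proof of Theorem 2

Put $u_p=\sqrt{2\log p}$ and $Z_j=x_j^\top Y$.

*Lower bounds.* Fix a small $\eta>0$. Use the random locations $j_k$ of Lemma 1, now with independent coefficients uniform on $[t_1,t_2]=[(1-2\eta)u_p,\ ru_p]$. Let $\psi_k(t)$ be the probability that $j_k\in\hat A$, given that its coefficient is $t$. By (1.2), $\psi_k(t_2)\to1$ uniformly in $k$.

On $\{Z_j\le(1-\eta)u_p\}$, the likelihood ratio of $\beta_j=t_1$ against $\beta_j=0$ is at most $p^{(1-\eta)^2}$. Averaging over the block gives, uniformly in $k$,
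$$\psi_k(t_1)\le\sup_\beta\mathbb P(|\hat A|>s)+\mathbb P\{N(0,1)>\eta u_p\}+p^{(1-\eta)^2}s/d\to0.$$

By (1.1) and orthogonality, $2\mathcal I\ge\sum_{j\in S}\sum_A(\partial_jg_A)^2/g_A$. Group the sets $A$ according to whether they contain $j$, and average over the prior. Convexity of $(x,y)\mapsto x^2/y$, followed by the Cauchy–Schwarz inequality, gives
$$2\sup_\beta\mathcal I\ge\sum_k\frac1{t_2-t_1}\int_{t_1}^{t_2}\frac{\psi_k'^2}{\psi_k(1-\psi_k)}\ge\sum_k\frac{\big([2\arcsin\sqrt{\psi_k}]_{t_1}^{t_2}\big)^2}{(t_2-t_1)^2}=\frac{\{\pi^2+o(1)\}s}{(t_2-t_1)^2}.$$
For $\mathcal B$, start from (2.3) with $c^*=1$. The integrand becomes $\psi_k'^2/\psi_k$, the primitive becomes $2\sqrt{\psi_k}$, and $\pi^2$ is replaced by $4$. Now let $\eta\to0$.

*Attainment.* Let $w=(r-1-\eta)u_p$, where $\eta\to0$ so slowly that $sp^{-\eta^2}\to0$. Put $h(y)=\min\{1,(|y|-u_p)_+/w\}$. Include each $j$ independently with probability $\chi(Z_j)$, where $\chi=\sin^2(\pi h/2)$ or $\chi=h^2$. In both cases union bounds give (1.2), and $\sum_j\mathbb P(|Z_j|>u_p)\le s+o(1)$.

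For the first choice, independence and (2.1) give
$$\mathcal I=\sum_j\big[\operatorname{Ent}\{\chi(Z_j)\}+\operatorname{Ent}\{1-\chi(Z_j)\}\big]\le\frac12\sum_j\mathbb E\frac{\chi'^2}{\chi(1-\chi)}(Z_j)\le\frac{\pi^2\{s+o(1)\}}{2w^2}.$$
For the second, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\mathcal B=\sum_j\frac{\{\mathbb E\chi'(Z_j)\}^2}{\mathbb E\chi(Z_j)}\le\sum_j\mathbb E\frac{\chi'^2}{\chi}(Z_j)\le\frac{4\{s+o(1)\}}{w^2}.\qquad∎$$

### 2.3 Proof of Theorem 3

Lemma 2 shows that each sparse local minimum is certified by $O(s)$ coordinates of the perturbed score. Lemma 3 turns this into bounds on the law of $\hat A$ under (C). Lemma 4 confines all local minima to one deterministic set when (C) fails.

Put $e=C\beta_{S^c}+W+\omega$ and $u=b-\beta_S$. Up to an additive constant, $F$ equals
$$F_e(b)=\tfrac12u^\top Cu-e^\top b+\sum_jq(|b_j|).$$
On $\mathcal E$, the vector $e$ lies in the cube $\mathcal Q=\{\|e\|_\infty\le(1-\delta)\nu\lambda\}$. Define
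$$\mu=(1-\delta/2)c_*,\qquad M=C-\mu I,\qquad\ell=\delta\nu\lambda/2,\qquad N(b)=S\cup\{j:|(Mu)_j|\ge\ell\}.$$
Principal submatrices of $M$ of order at most $3m$ have eigenvalues in $[c_*-\mu,c^*]$. The size and error bounds in the next lemma are of a familiar type (Zhang and Zhang, 2012).

**Lemma 2.** *Let $e\in\mathcal Q$. Suppose that $b$ has at most $m$ nonzero entries and satisfies the first-order conditions for $F_e$ on $S\cup\operatorname{supp}b$. Then*
$$\operatorname{sgn}(u_j)(Mu)_j\le-\ell\qquad(j\in\operatorname{supp}b\setminus S), \tag{2.6}$$
*so that $\operatorname{supp}b\subseteq N(b)$. Moreover, $\|u\|\le K\sqrt s\,\lambda$ and $|N(b)|\le Ks$. For any $e'\in\mathcal Q$, the point $b$ is a local minimum of $F_{e'}$ if and only if it is a local minimum of the restriction of $F_{e'}$ to $\mathbb R^{N(b)}$.*

*Proof.* For $j\in\operatorname{supp}b\setminus S$, stationarity gives
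$$\operatorname{sgn}(u_j)(Cu)_j\le(1-\delta)\nu\lambda-q'(|u_j|).$$
Since $q'(t)\ge(1-\delta/2)\nu(\lambda-t/a)$ and $\nu/a\le c_*$, the right side is at most $\mu|u_j|-\ell$. This proves (2.6).

For $j\in S$ we have $|(Cu)_j|\le2\lambda$. Thus
$$c_*\|u\|^2\le u^\top Cu\le2\lambda\sqrt s\,\|u\|+\mu\|u\|^2,$$
which bounds $\|u\|$. Any $J\subseteq N(b)\setminus S$ with $|J|\le m$ satisfies $\ell^2|J|\le\|(Mu)_J\|^2\le c^{*2}\|u\|^2$, so $|J|\le Ks$. We may assume that $m$ exceeds this bound, which therefore applies to $N(b)\setminus S$ itself.

For $j\notin N=N(b)$ we have $u_j=0$, so $|(Cu)_j-e_j'|\le\ell+(1-\delta)\nu\lambda<\lambda$. Since $q'(0)=\lambda$, it follows that $F_{e'}(b+h)\ge F_{e'}(b+h_N)$ for all sufficiently small $h$. This proves the last assertion. ∎

*Proof of (i).* Minimise $F_e$ over the union of the spaces $\mathbb R^J$ with $J\supseteq S$ and $|J|\le m$. A minimiser $b$ exists by (D), and Lemma 2 applies to it. Since $|N(b)|\le m$, the point $b$ minimises $F_e$ over $\mathbb R^{N(b)}$, so it is a local minimum of $F_e$. Lemma 2 gives the bounds for every sparse local minimum. ∎

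For $\|w\|_\infty\le(1-3\delta)\nu\lambda$, let $\mathbb P_w$ be the law of $e=C\beta_{S^c}+w+\omega$. It is a product measure on $\mathcal Q$. Now write $g_A(w)=\mathbb P_w(\hat A=A)$ and $\xi_j=-(f'/f)(\omega_j/\tau)$. The $\xi_j$ are independent and symmetric, with a finite variance $i_f$. The function $g_A$ is a convolution with a smooth density, and
$$\nabla g_A(w)=\tau^{-1}\mathbb E_w\big[\xi\,\mathbf 1\{\hat A=A\}\big]. \tag{2.7}$$

Suppose that (C) holds. Then $t\mapsto q(|t|)+c_0t^2/2$ is convex. Subtracting the first-order conditions at two sparse local minima gives $c_*\|b-b'\|^2\le c_0\|b-b'\|^2$. So there is a unique sparse local minimum $b(e)$ for each $e\in\mathcal Q$. Put $T(e)=N\{b(e)\}$. Lemma 2 and uniqueness imply:

$(\ast)$ If $e,e'\in\mathcal Q$ agree on $T(e)$, then they give the same $T$ and the same $\hat A$.

Let $\pi_j(w)=\mathbb P_w(j\in T)$, so that $\sum_j\pi_j(w)\le Ks$.

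**Lemma 3.** *Under (C), for every $y\in\mathbb R^p$,*
$$\sum_A\frac{\{y^\top\nabla g_A(w)\}^2}{g_A(w)}\le\frac{i_f}{\tau^2}\sum_j\pi_j(w)y_j^2, \tag{2.8}$$
$$\sum_A|g_A(w)-g_A(0)|\le\frac K\tau\Big\{\sum_j\pi_j(0)w_j^2\Big\}^{1/2}. \tag{2.9}$$

*Proof.* Let $I_j=\mathbf 1\{j\in T\}$. By $(\ast)$, $I_j$ does not depend on $e_j$, and $(1-I_j)(1-I_k)$ depends on neither $e_j$ nor $e_k$. Let $\eta_j$ be centred, square-integrable functions of $e_j$. Writing $I_jI_k=(1-I_j)(1-I_k)+I_j+I_k-1$ shows that $\mathbb E_w(I_jI_k\eta_j\eta_k)=0$ for $j\ne k$. We obtain a form of Wald's identity:
$$\mathbb E_w\Big(\sum_{j\in T}\eta_j\Big)^2=\sum_j\pi_j(w)\,\mathbb E_w\eta_j^2. \tag{2.10}$$
The event $\{j\notin T,\hat A=A\}$ does not depend on $e_j$, so $\xi_j$ may be replaced by $I_j\xi_j$ in (2.7). The Cauchy–Schwarz inequality and (2.10) then give (2.8).

For (2.9), let $f_{j,w}$ be the density of $e_j$ under $\mathbb P_w$. Put $r_j=(f_{j,w}/f_{j,0})^{1/2}(e_j)-1$ and
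$$h_j=\tfrac12\int\big(f_{j,w}^{1/2}-f_{j,0}^{1/2}\big)^2\le\frac{i_fw_j^2}{8\tau^2},\qquad D=\sum_j\pi_j(0)h_j.$$
Then $\mathbb E_0r_j=-h_j$ and $\mathbb E_0r_j^2\le2h_j$.

Let $L=\prod_{j\in T}(1+r_j)^2$. Each event $\{T=J,\hat A=A\}$ is determined by $e_J$, so $g_A(w)\ge\mathbb E_0[L\mathbf 1\{\hat A=A\}]$. The total variation distance between the two laws of $\hat A$ is therefore at most $\mathbb E_0(1-L)_+$. Now
$$\tfrac12(1-L)_+\le(1-\sqrt L)_+\le\Big|\sum_{j\in T}r_j\Big|+4\sum_{j\in T}r_j^2.$$
The second inequality is trivial if $\sum_{j\in T}r_j^2\ge1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

Apply (2.10) to $r_j+h_j$, and use the independence of $I_j$ and $r_j$. This gives $\mathbb E_0(1-L)_+\le2\sqrt{2D}+18D$. The distance is also at most one, so it is at most $6\sqrt D$. ∎

*Proof of (ii).* Write $\|y\|_\pi^2=\sum_j\pi_j(0)y_j^2$. These weights do not depend on $\epsilon$. On $\mathcal E$, the conditional law of $\hat A$ given $\epsilon$ is $\{g_A(W)\}$. By (2.9), the bound (1.4) follows once we show that
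$$\mathbb E\|W\|_\pi\le K\sqrt s\,\sigma_n. \tag{2.11}$$

The rows $X_i$ of $X$ satisfy $\sum_i\|X_i\|_\pi^2=n\sum_j\pi_j(0)\le Kns$. Under (T1) or (T2), taking second moments proves (2.11).

Under (T3), split each $\epsilon_i$ at the level $t=\sigma n^{1/\gamma}$ and centre both parts. Integrating the tail bound gives
$$\mathbb E\epsilon_i^2\mathbf 1\{|\epsilon_i|\le t\}\le Kt^2/n,\qquad\mathbb E|\epsilon_i|\mathbf 1\{|\epsilon_i|>t\}\le Kt/n.$$
Use second moments for the bounded parts and the triangle inequality for the others. This gives $\mathbb E\|\sum_i\epsilon_iX_i\|_\pi\le Kt\sqrt s$, which is (2.11).

For (1.5), let $\bar W$ be $W$ with each coordinate clipped at $\pm(1-3\delta)\nu\lambda$. Let $\bar A$ be the set selected when $\bar W$ replaces $W$ in $e$. Almost everywhere, $\partial\bar W/\partial\epsilon_i=\Lambda X_i/n$, where $\Lambda$ is a diagonal matrix of zeros and ones. By (2.1),
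$$\mathrm{MI}(\epsilon;\bar A)=\sum_A\operatorname{Ent}\{g_A(\bar W)\}\le\frac{\sigma^2}{2n^2}\,\mathbb E\sum_i\sum_A\frac{\{X_i^\top\Lambda\nabla g_A(\bar W)\}^2}{g_A(\bar W)}. \tag{2.12}$$
By (2.8) and $\sum_iX_{ij}^2=n$, the right side is at most $Ks\sigma_n^2/\lambda^2$. ∎

The next lemma is a nonlinear analogue of the decay of inverses of sparse matrices (Demko et al., 1984). It does not use (C).

**Lemma 4.** *If $m\ge s_*$, there is a deterministic set $E$ with $|E|\le\exp\{K\log^2(es)\}\le m$ that contains $N(b)$ for every $e\in\mathcal Q$ and every sparse local minimum $b$ of $F_e$.*

*Proof.* By Lemma 2, $\|u\|_1\le K_1s\ell$ for a constant $K_1$. Join $i\ne j$ by an edge when $|C_{ij}|\ge1/(2K_1s)$. By (D), any $m$ entries of a row of $C$ have sum of squares at most $c^{*2}$. As $m>(2K_1c^*s)^2$, every vertex has degree at most $(2K_1c^*s)^2$.

Let $U_k$ be the set of vertices within distance $k$ of $S$, with $U_{-1}=\emptyset$. A vertex outside $U_k$ has no neighbour in $U_{k-1}$, so
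$$|(Mu_{U_{k-1}})_j|\le\ell/2\qquad(j\notin U_k). \tag{2.13}$$

For $k\ge0$, put $y=u_{U_k^c}$. By (2.6), $y^\top Mu\le-\ell\|y\|_1$. Together with (2.13), this gives
$$(c_*-\mu)\|y\|^2\le y^\top My\le-y^\top Mu_{U_k\setminus U_{k-1}}\le c^*\|y\|\,\|u_{U_k\setminus U_{k-1}}\|.$$
Thus $a_k=\|u_{U_k^c}\|^2$ satisfies $a_k\le K(a_{k-1}-a_k)$. It therefore decays geometrically from $a_{-1}\le Ks\ell^2$.

For a fixed $k\le K\log(es)$ we then have $c^*\sqrt{a_{k-1}}<\ell/2$, whatever $e$ and $b$ may be. By (2.13), $|(Mu)_j|<\ell$ for all $j\notin U_k$. Take $E=U_k$, which has at most $s(1+Ks^2)^k$ elements. ∎

*Proof of (iii).* By Lemmas 2 and 4, for $e\in\mathcal Q$ the sparse local minima and their values $F_e(b)-F_e(0)$ depend only on $e_E$. The laws of $e_E$ under $\mathbb P_w$ and $\mathbb P_0$ are within total variation distance
$$\Big(2\sum_{j\in E}h_j\Big)^{1/2}\le K\|w_E\|/\tau.$$
The proof of (2.11), with weights $\mathbf 1\{j\in E\}$, gives the first claim.

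For the second claim, $g_A$ depends only on $w_E$, and $C_{EE}$ has norm at most $c^*$. By (2.12), it suffices to prove that
$$\tau^2\sum_A\frac{\|\nabla g_A\|^2}{g_A}=\mathbb E_w\|\mathbb E_w(\xi_E\mid\hat A)\|^2\le Ks\log^{10}(es). \tag{2.14}$$
We bound this Fisher information by an entropy, following Barnes et al. (2020), after a truncation.

Let $V_j=1/(1-\omega_j^2/\tau^2)$, so that $|\xi_j|\le2V_j^2$. Put $t=2\log(2+|E|)$, $\xi_j'=\xi_j\mathbf 1\{V_j\le t\}$ and $\xi''=\xi-\xi'$. Since $f\propto e^{-V}$,
$$\mathbb E\|\xi_E''\|^2\le K|E|e^{-t/2}\le K.$$

The $\xi_j'$ are independent, centred and bounded by $2t^2$. The inequalities of Jensen and Hoeffding give, for every $y$,
$$y^\top\mathbb E_w(\xi_E'\mid\hat A=A)\le2t^4\|y\|^2+\log(1/g_A).$$
Optimising over $y$ yields $\|\mathbb E_w(\xi_E'\mid\hat A=A)\|^2\le8t^4\log(1/g_A)$.

The set $\hat A$ takes at most $(1+|E|)^{Ks}$ values, so $\sum_Ag_A\log(1/g_A)\le Kst$. The left side of (2.14) is thus at most $Kst^5$. Since $t\le K\log^2(es)$, this proves (2.14). ∎

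### 2.4 Proofs of the upper bounds in Theorem 1 and of Corollary 1

*Upper bounds in Theorem 1.* Use (1.3) with any penalty satisfying (C), for example the LASSO. Choose $\lambda$ and $\delta$ as in Remark 3, and reduce $m$ to $\lceil Ks\rceil$. Then $\zeta\le p^{-c}$, and Theorem 3(i) shows that the selector belongs to $\mathcal S(H_0)$ for a suitable $H_0$.

Let $R$ equal $\hat A$ on $\mathcal E^c$ and a blank symbol on $\mathcal E$. The set $\hat A$ is a function of $(\bar A,R)$, so $\mathcal I$ is at most $\mathrm{MI}(\epsilon;\bar A)$ plus the entropy of $R$. By (1.5),
$$\mathcal I\le\frac{Ks}{\log p}+\zeta\log(e/\zeta)+\zeta m\log(p+1)\le\frac{Ks}{\log p}.$$
The bounds on $\mathcal B$ and $\Delta$ follow from (1.1) and $\Delta\le1$. ∎

*Proof of Corollary 1.* Since $A^\circ$ is independent of $\epsilon$, the distance in the corollary is at most twice the left side of (1.4). Parts (ii) and (iii) of Theorem 3 then settle cases (a) and (c). In case (b), Pinsker's inequality bounds the distance by $\{\mathrm{MI}(\epsilon;\bar A)/2\}^{1/2}+2\zeta$, which tends to zero by part (iii).

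Finally, $\hat A$ is independent of $\epsilon'$, so $R_{\hat A}(X\beta+\epsilon')$ covers $\theta(\hat A)$ with probability at least $1-\alpha$. Replacing $\epsilon'$ by $\epsilon$ changes this probability by at most the distance just bounded. ∎

## Bibliography

Barnes, L. P., Y. Han and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Chaudhuri, K., C. Monteleoni and A. D. Sarwate (2011). Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12, 1069–1109.

Dagan, Y. and G. Kur (2022). A bounded-noise mechanism for differential privacy. *Conference on Learning Theory*.

Demko, S., W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

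Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1061–1083.

Hopkins, M., R. Impagliazzo, D. Kane, S. Liu and C. Ye (2024). Replicability in high dimensional statistics. *IEEE Symposium on Foundations of Computer Science*.

Kindler, G. and R. O'Donnell (2012). Gaussian noise sensitivity and Fourier tails. *IEEE Conference on Computational Complexity*.

Leeb, H. and B. M. Pötscher (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34, 2554–2591.

NPR. *Nonconvex penalised regression and post-selection least squares estimation under high dimensions: a local asymptotic perspective.* Supplementary Material.

Perry, R., S. Panigrahi and D. Witten (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

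RFS (2026). *Reproducibility in feature selection: fundamental limits and how bagging helps.* arXiv:2612.31638.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *International Conference on Artificial Intelligence and Statistics*.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* 38, 894–942.

Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics* 36, 1567–1594.

Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* 27, 576–593.

Zhao, S., D. Witten and A. Shojaie (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statistical Science* 36, 562–577.

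Zrnic, T. and M. I. Jordan (2023). Post-selection inference via algorithmic stability. *Annals of Statistics* 51, 1666–1691.
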